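# On the Number of Ising Graphs That Samples Can Tell Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best lower bound for Ising graph selection that depends only on the number of graphs in the class and on the common edge weight $\lambda>0$. Consider all classes on $p$ vertices that are as large as the class of graphs of degree $d$. When $\lambda d$ tends to a constant, we find the sample complexity of the easiest such class, including the leading constant. It is smallest at the critical point $\lambda d=1$, where it equals $(2+o(1))d^2\log(p/d)$. When $\lambda d\gg\log d$, it equals $e^{(4+o(1))\lambda d}\log p$. It follows that the logarithm of the largest number of graphs that $n$ samples can tell apart is $(1+o(1))\frac p4\sqrt{n\log(p^2/n)}$. The lower bounds apply directly to girth bounded, Erdős–Rényi, Chung–Lu and small-world graphs.

## 1 Introduction

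An Ising model encodes the dependencies among $p$ binary variables in a graph, and graph selection is the task of recovering this graph from $n$ independent samples. Lower bounds on $n$ show which estimators are optimal and which graph classes are out of reach. We consider zero-field models in which every edge has the same weight $\lambda>0$.

Shanmugam, Tandon, Dimakis and Ravikumar [15] contrast two ways of proving such bounds. The first is counting. The samples contain $np$ bits, so a class $\mathcal G$ needs $n\gtrsim\log|\mathcal G|/p$ [1, 5, 16]. For graphs of degree $d$ this gives order $d\log(p/d)$, with no dependence on $\lambda$. The second way is to find a subfamily of nearly indistinguishable graphs, for instance by using cliques or many short paths [13, 14, 15]. For the same class this gives order $d^2\log p$, and exponential growth in $\lambda d$. However, it says nothing about a class that avoids the subfamily.

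In [15, Remark 1] the weakness of counting is attributed to its use of cardinality alone. We ask how much cardinality really implies: *among all classes with a given number of graphs, how many samples does the easiest one need?* We show that both the quadratic and the exponential requirement hold for every class of that size, whatever its structure. We obtain the exact constant in the first and the exact exponent in the second. In coding terms, the channel from graphs to samples obeys a square-root law in $n$, and it carries the most information at the phase transition.

To our knowledge, counting is the only earlier bound stated for arbitrary classes. The closest other result is the sparsification theorem of Feng, Guo and Zhang [9]. It contracts any model with fixed $\lambda$ to $O_\lambda(p\log(p/\eta))$ edges, with total variation error $\eta$. By the pigeonhole principle this yields a bound $e^{\Omega(d)}$ for fixed $\lambda$ and $d\gg\log p$. It does not give the exponent, and it does not reach the critical regime.

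## 2 Preliminaries and Definitions

**Notation.** Logarithms are natural, $h_2$ is the binary entropy, and $D(\cdot\|\cdot)$ is the KL-divergence. For a positive diagonal matrix $A$, let $\|z\|_A^2=z^\top Az$. The symbol $\preceq$ denotes the semidefinite order.

For a symmetric matrix $\theta$ with zero diagonal, let $f_\theta(x)=Z_\theta^{-1}\exp(\frac12x^\top\theta x)$ on $\{\pm1\}^p$. For a simple graph $G=([p],E)$, let $\theta_G$ be $\lambda$ times its adjacency matrix, and write $f_G=f_{\theta_G}$. An estimator knows $\lambda$ and the class, and sees $n$ samples from $f_G$. Its worst-case error over a class is $p_{\max}$. Its average error under an *ensemble*, that is, a probability measure $\mu$ on graphs, is $p_{\rm avg}$.

Throughout, $p\to\infty$, and $d=d(p)$ is an integer with $d\to\infty$ and $d\le p/\log^2p$. Put
$$\ell=\log(p/d),\qquad L=\tfrac12pd\,\ell .$$
There are $e^{(1+o(1))L}$ graphs of maximum degree at most $d$. Note that $pd=o(L)$ and $p\log p=O(L\log d/d)$.

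**Definition 1.** An ensemble is *$d$-large* if $-\log\mu(G)\ge(1-o(1))L$ with probability tending to one. A class is $d$-large if its uniform measure is, that is, if $\log|\mathcal G|\ge(1-o(1))L$.

We use two classical facts about models with nonnegative couplings and fields.

- By Griffiths' inequalities, each moment $\mathbb E\prod_{u\in U}x_u$ is nonnegative and is nondecreasing in every coupling and field.
- By the GHS inequality [10], $\mathbb Ex_u$ is concave in a uniform field $\tau\ge0$.

Section 3 gives the information-theoretic tool, and Section 4 the structural results. Section 5 states the main theorems, and Section 6 applies them. All proofs are in the appendices.

## 3 A Variant of Fano's Lemma

A *scheme* assigns a description $T=T(G)$ to every graph. Each description names a distribution $Q_T$ and has a length, subject to $\sum_Te^{-{\rm len}(T)}\le1$. Define
$${\rm cost}(G)={\rm len}(T)+nD(f_G\|Q_T).$$
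For example, an edge set $B$ may be given length $|B|\ell+pd/2$, because $\sum_B(d/p)^{|B|}\le e^{pd/2}$. The next lemma combines two-part codes [3] with the standard strong converse argument [17].

**Lemma 1.** Fix $\epsilon>0$ and suppose that ${\rm cost}(G)\le(1-\epsilon)L$ for all $G$. Suppose also that either (i) $n=O(d^2\ell)$, or (ii) $nD(f_G\|Q_T)=o(L)$ uniformly in $G$. Then $p_{\rm avg}\to1$ for every $d$-large ensemble and every estimator.

We therefore need short approximate descriptions of *all* graphs.

## 4 Structural Conditions Governing Divergence

### 4.1 Weak Edges

Let $\Theta_\gamma$ be the set of symmetric matrices with zero diagonal and entries in $[0,\gamma]$. We assume that $\gamma$ is below a small absolute constant, and put $\Lambda=\log(1/\gamma)$. No bound on row sums is assumed. For $0\le m<1$, let
$$a(m)=\frac{\operatorname{artanh}m}{m}=\sum_{j\ge0}\frac{m^{2j}}{2j+1},\qquad\text{so that}\quad1\le a(m)\le\frac1{1-m^2}.$$
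For $m\in[0,1)^p$, write $a_u=a(m_u)$, $A=\operatorname{diag}(a_u)$ and $w_u=1-m_u^2$.

**Definition 2.** The vector $m$ is a *profile* of $\theta\in\Theta_\gamma$ if $A-\theta\succeq0$ and $m^\top(A-\theta)m\le4\gamma p$.

A profile is a stable approximate solution of the mean-field equations $m=\tanh(\theta m)$. For $x\sim f_\theta$, let $h=\theta x$, $y_u=\tanh h_u$ and $s_u=1-y_u^2$. Thus $y_u$ and $s_u$ are the mean and variance of $x_u$ given the other spins. Our main estimate holds on every graph, including at criticality.

**Lemma 2.** If $m$ is a profile of $\theta\in\Theta_\gamma$, then
$$\mathbb E\,y^\top(A-\theta)y+\mathbb E\|s-w\|_A^2=O(\gamma\Lambda^2p).$$

As a result, once a coarse spectral summary of a model is known, divergence is a weighted Euclidean distance.

**Lemma 3.** Let $\gamma\ge1/p$ and $0<\zeta\le1/2$. Then $\Theta_\gamma$ is covered by $\exp(O(\zeta^{-2}p\log p))$ compact convex cells with the following property. The members of a cell have a common profile $m$, and any two of them satisfy
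$$D(f_\theta\|f_{\theta'})=\frac12\sum_{u<v}w_uw_v(\theta_{uv}-\theta'_{uv})^2+O\big((\zeta\Lambda^2+\sqrt\gamma\Lambda)\gamma p\big).$$

An edge can now be listed at cost $\ell$, or omitted at cost $n\lambda^2w_uw_v/2$. To bound the total, let $m_\beta$ be the largest root of $m=\tanh(\beta m)$, and define
$$\sigma(\beta)=\begin{cases}1/\beta,&\beta\le1,\\ \beta^{-2}(1-m_\beta^2)^{-2},&\beta\ge1,\end{cases}\qquad\chi(\nu)=\max_{0\le m<1}a(m)\min\{1,\nu(1-m^2)^2\}.$$

**Lemma 4.** If $m$ is a profile of $\theta_G$ and $\nu>0$, then
$$\sum_{uv\in E}\min\{1,\nu w_uw_v\}\le\frac{p\,\chi(\nu)}{2\lambda}.$$
The function $\chi$ is continuous and strictly increasing. It satisfies $\chi(\nu)\le\sqrt\nu$ and $\chi(\beta^2\sigma(\beta))=\beta$.

### 4.2 Strong Edges

**Definition 3.** A graph $H$ is a *$k$-piece* if every vertex set $Y$ with $|Y|\le|H|/2$ has edge boundary $|\partial Y|\ge k\sqrt{|Y|}$. Such a set is a *contour* if it is nonempty and both $Y$ and its complement are connected.

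**Lemma 5.** Let $k\ge3$.

1. Every graph on $p$ vertices splits into induced $k$-pieces with at most $4kp$ edges between pieces.
2. In a $k$-piece, a given vertex lies in at most $e^{22q\log k/k}$ contours with $|\partial Y|=q$.

Part 2 adapts Karger's contraction argument [12]. Cutset bounds, and percolation under isoperimetric conditions, are studied in [7, 11]. We claim no novelty for the qualitative statement, and include a proof because the rate in $k$ matters.

**Lemma 6.** Suppose $\lambda d/\log d\to\infty$, and fix $0<\epsilon<1/20$. For large $p$, every graph $G$ admits a distribution $Q$ with
$$D(f_G\|Q)\le p\,e^{-4(1-19\epsilon)\lambda d}.$$
This $Q$ is determined by at most $(1-\epsilon)pd/2$ edges, a partition of $[p]$, and a vector in $\{0,\dots,p-1\}^p$.

## 5 Application to Graph Classes of a Given Size

In this section $\epsilon>0$ is an arbitrary constant.

**Theorem 1.** Let $\lambda d\to\beta\in(0,\infty)$, and put $n_*=2\sigma(\beta)\,d^2\log(p/d)$.

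(a) If $n\le(1-\epsilon)n_*$, then $p_{\rm avg}\to1$ for every $d$-large ensemble and every estimator.

(b) If $n\ge(1+\epsilon)n_*$, then some class of at least $e^L$ graphs can be learned with $p_{\max}\to0$.

**Theorem 2.** Let $\lambda d/\log d\to\infty$.

(a) If $n\le e^{(4-\epsilon)\lambda d}\log p$, then $p_{\rm avg}\to1$ for every $d$-large ensemble and every estimator.

(b) If $n\ge e^{(4+\epsilon)\lambda d}\log p$, then the class of graphs of maximum degree at most $d$ can be learned with $p_{\max}\to0$.

**Remark 1.** Part (b) of Theorem 2 is a routine likelihood calculation. Together with part (a), it shows that the degree bounded class, the usual example of a hard class, has the smallest exponent of any class of its size. The two theorems fit together, since $\beta^2\sigma(\beta)\sim e^{4\beta}/16$ as $\beta\to\infty$.

The function $\sigma$ has its unique minimum at the critical point, where $\sigma(1)=1$. No other scaling of $\lambda$ does better.

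**Theorem 3.** For any sequence $\lambda=\lambda(p)>0$, if $n\le(2-\epsilon)d^2\log(p/d)$, then $p_{\rm avg}\to1$ for every $d$-large ensemble and every estimator.

Consequently, let $M(p,n)$ be the largest size of a class that can be learned from $n$ samples with $p_{\max}\le1/2$, for some $\lambda>0$. If $n/\log p\to\infty$ and $n\le p^2/\log^4p$, then
$$\log M(p,n)=(1+o(1))\,\frac p4\sqrt{n\log\frac{p^2}{n}} .$$

### 5.1 Proof Outline

For weak edges, naming a cell of Lemma 3 costs $o(L)$ and accounts for all collective behaviour. The remaining information is carried by individual edges. Adding edges beyond the critical density magnetizes the model and lowers the variances $w_u$. Lemma 4 quantifies this trade-off.

For strong edges, the degrees can be described cheaply. An edge $uv$ is then visible only when $u$ and $v$ both oppose their piece, which has probability about $e^{-2\lambda(d_u+d_v)}$. Any graph has at most $pd/2$ edges with $d_u+d_v\le2d$. This produces the exponent $4\lambda d$.

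## 6 Girth Bounded Graphs and Random Graphs

**Lemma 7.** The following are $d$-large.

1. The graphs of maximum degree at most $d$, and, if $d^{g-1}\le p$, the subclass $\mathcal G_{p,g,d}$ with girth at least $g$.
2. Any ensemble with independent edges whose probabilities satisfy $\sum_eh_2(\pi_e)\ge(1-o(1))L$.

**Corollary 1.** If $d^{g-1}\le p$ and $\lambda d/\log d\to\infty$, then the sample complexity of $\mathcal G_{p,g,d}$ is $e^{(4+o(1))\lambda d}\log p$.

In this range girth has no effect on the exponent. By contrast, the exponent in [15, Theorem 3] decays geometrically in $g$.

**Corollary 2.** The lower bounds of Theorems 1–3 hold for $G(p,c/p)$, with $d=\lfloor c\rfloor$, whenever $1\ll c\le p/\log^2p$. They also hold for Chung–Lu graphs, and for lattices with independent random shortcuts, if each random edge has probability at most $p^{-1+o(1)}$. In these cases $d\to\infty$ is the expected average degree contributed by the random edges.

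The Erdős–Rényi bound of [15, Theorem 6] requires $c\ge p^{3/4+\epsilon}$ and has exponent of order $(c^2/p)\log\cosh2\lambda$. Sparser graphs, Chung–Lu graphs and small-world graphs are left open there.

## 7 Summary

Cardinality alone forces quadratic and exponential sample requirements, and the easiest classes of a given size are critical ones. Three questions remain. In the window $1\ll\lambda d=O(\log d)$ we have the lower bound of Theorem 3 but no sharp result. The classes in Theorem 1(b) come from random coding, and we give no efficient decoder. Finally, we do not know whether the constant $1/4$ survives when edges may have arbitrary unequal positive weights.

## Appendix A: Proofs for Sections 3 and 4

### A.1 Proof of Lemma 1

Let $W={\rm len}(T)+\sum_{i\le n}\log(f_G/Q_T)(x^{(i)})$, whose mean given $G$ is ${\rm cost}(G)$. Any log-likelihood ratio is below $-t$ with probability at most $e^{-t}$.

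In case (ii), the positive part of the sum therefore has mean at most $nD(f_G\|Q_T)+1=o(L)$.

In case (i), replace $Q_T$ by its average with the uniform distribution. This raises the cost by at most $n\log2=o(L)$. Each summand is now at most $(p+1)\log2$, so it has variance $O(p^2)$. Hence $\operatorname{Var}W=O(np^2)=o(L^2)$.

In both cases, $W\le(1-\epsilon/2)L$ with probability $1-o(1)$, uniformly in $G$. Also $\mu(G)\le e^{-(1-\epsilon/4)L}$ with probability $1-o(1)$. When both events hold,
$$\mu(G)f_G^{\otimes n}\le e^{-\epsilon L/4}e^{-{\rm len}(T)}Q_T^{\otimes n}.$$
Decoding regions are disjoint. Summing over them and over $T$ shows that both events hold together with correct decoding with probability at most $e^{-\epsilon L/4}$. ∎

### A.2 Proof of Lemma 2

The conditional-mean identities below are in the spirit of Chatterjee [6]. The entropy gap in (5) is the dual total correlation studied by Austin [2], and conditioning on a noisy linear observation follows Eldan [8]. The point of the argument is that, for a ferromagnet, these estimates bound the mean-field deficit by a fraction of itself.

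Put $K=A-\theta$ and $S=A^{-1/2}\theta A^{-1/2}$. The matrix $S$ has nonnegative entries and $S\preceq I$. By Perron–Frobenius, $\|S\|\le1$, so $|z^\top\theta z'|\le\|z\|_A\|z'\|_A$.

Each of $w$, $\mathbf 1-m$ and $A^{-1}\mathbf 1$ has squared $A$-norm at most $p$. Writing $\theta\mathbf 1=\theta(\mathbf 1-m)+Am-Km$ and using Cauchy–Schwarz for $K$, we get
$$\kappa:=\|SA^{1/2}\|_F^2=\sum_{u,v}\frac{\theta_{uv}^2}{a_u}\le\gamma\,\mathbf 1^\top A^{-1}\theta\mathbf 1\le\gamma\big(2p+\sqrt{4\gamma p\cdot2p}\big)\le3\gamma p.\tag{1}$$

**Step 1: conditional means.** Let $\xi=x-y$. For any function $\phi$ we have $\mathbb E[\xi_v\phi]=\mathbb E[s_v\partial_v\phi]$, where $\partial_v\phi$ is half the difference between the values of $\phi$ at $x_v=1$ and $x_v=-1$. By the mean value theorem, $\partial_vy_u$ is within a factor $e^{4\gamma}$ of $\theta_{uv}s_u$. So for $u\ne v$,
$$\Gamma_{uv}:=\mathbb E[x_ux_v-y_uy_v]=\mathbb E[y_u\xi_v]\in[e^{-4\gamma},e^{4\gamma}]\cdot\theta_{uv}\mathbb E[s_us_v].\tag{2}$$
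Moreover, $\mathbb E[\xi_u\xi_v]=-\Gamma_{uv}\le0$ and $\mathbb E\xi_u^2=\mathbb Es_u\le1$. Since $\theta$ has nonnegative entries, it follows that $\mathbb E\|A^{-1/2}\theta\xi\|^2\le\kappa$.

**Step 2: the deficit.** Let
$$J(z)=\log2-h_2\Big(\frac{1+z}2\Big)=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)},\qquad V_u(z)=J(z)-J(m_u)-\frac{a_u}2(z^2-m_u^2).$$
Viewed as a function of $z^2$, $V_u$ is the gap between the convex function $J$ and its tangent at $m_u^2$. For $k\ge2$, the corresponding gap of $r^k$ at $r_0$ is at least $(k-1)r_0^{k-2}(r-r_0)^2$. Comparing coefficients with the series for $a$ gives
$$V_u(z)\ge\tfrac1{12}a_u(z^2-m_u^2)^2.\tag{3}$$
In particular $V_u(1)\ge0$. Using also $h_2(t)\le\Lambda t+\gamma$, we obtain
$$V_u(z)\ge\frac{a_u}2(1-z^2)-h_2\Big(\frac{1-|z|}2\Big)\ge\frac{a_u-\Lambda}2(1-z^2)-\gamma.\tag{4}$$

Define $\delta=\mathbb E\big[\frac12y^\top Ky+\sum_uV_u(y_u)\big]$. By (3), $\mathbb E\|s-w\|_A^2\le12\delta$. So it suffices to prove that $\delta=O(\gamma\Lambda^2p)$.

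Let $F(z)=\frac12z^\top\theta z-\sum_uJ(z_u)$. Direct substitution shows that $\delta=F(m)-\mathbb EF(y)+\frac12m^\top Km$. The Gibbs variational principle gives
$$F(m)+p\log2\le\log Z_\theta=H(x)+\tfrac12\mathbb E\,x^\top\theta x.$$
Therefore
$$\delta\le2\gamma p+\frac12\sum_{u\ne v}\theta_{uv}\Gamma_{uv}+\Big[H(x)-\sum_uH(x_u\mid x_{-u})\Big].\tag{5}$$
By (2), the middle term is at most $\gamma\,\mathbb E\|s\|_A^2\le\gamma(2p+24\delta)$.

**Step 3: a low-rank observation.** Put $\bar a=128\Lambda$ and $\eta^2=1/(24\bar a)$. Let $\Pi$ project onto the eigenvectors of $S$ whose eigenvalues exceed $\eta$ in absolute value. Its rank satisfies $r\le\|S\|_F^2/\eta^2\le3\gamma p/\eta^2$. Set
$$\theta^0=A^{1/2}S\Pi A^{1/2},\qquad\hat h=\theta^0(x+g),$$
where $g$ is an independent standard Gaussian vector. Then $\hat h$ is a function of an $r$-dimensional orthogonal projection of $x+g$. The Gaussian capacity formula gives
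$$I(x;\hat h)\le\tfrac r2\log(1+p/r)=O(\gamma\Lambda^2p).\tag{6}$$
We have the decompositions
$$A^{-1/2}(h-\hat h)=S(I-\Pi)A^{1/2}y+(I-\Pi)A^{-1/2}\theta\xi-\Pi SA^{1/2}g,$$
$$A^{-1/2}(Ay-\hat h)=(I-S\Pi)A^{1/2}y-\Pi A^{-1/2}\theta\xi-\Pi SA^{1/2}g.$$
In each line, each of the last two terms has mean square at most $\kappa$. Checking eigenvalues gives $S^2(I-\Pi)\preceq2\eta^2(I-S)$ and $(I-S\Pi)^2\preceq2(I-S)$. Hence, by (1),
$$\mathbb E\|h-\hat h\|_{A^{-1}}^2\le12\eta^2\delta+18\gamma p,\qquad\mathbb E\|Ay-\hat h\|_{A^{-1}}^2\le12\delta+18\gamma p.\tag{7}$$

**Step 4: the entropy gap.** We use $H(x)\le I(x;\hat h)+\sum_uH(x_u\mid\hat h)$.

Suppose first that $a_u\le\bar a$. We have
$$H(x_u\mid\hat h)\le\mathbb E[\log(2\cosh\hat h_u)-\hat h_ux_u],\qquad H(x_u\mid x_{-u})=\mathbb E[\log(2\cosh h_u)-h_uy_u].$$
Since $(\log\cosh)''\le1$ and $\mathbb E[\hat h_u\xi_u]=\theta^0_{uu}\mathbb Es_u$, the difference is at most $\frac12\mathbb E(h_u-\hat h_u)^2+|\theta^0_{uu}|$. Since $\pm S\Pi\preceq S^2/\eta$, we have $\sum_u|\theta^0_{uu}|\le\kappa/\eta$. By (7), these vertices contribute at most
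$$6\bar a\eta^2\delta+O(\gamma\Lambda p)=\delta/4+O(\gamma\Lambda p).$$

Suppose next that $a_u>\bar a$. Guess $x_u$ by the sign of $\hat h_u$. The error probability satisfies
$$e_u\le\mathbb E(x_u-\hat h_u/a_u)^2\le2\mathbb Es_u+2\mathbb E(y_u-\hat h_u/a_u)^2.$$
By (4), $s_u\le4(V_u(y_u)+\gamma)/\bar a$. Together with (7), this bounds the sum of these $e_u$ by $(32\delta+44\gamma p)/\bar a$. As $H(x_u\mid\hat h)\le h_2(e_u)\le\Lambda e_u+\gamma$, these vertices contribute at most $\delta/4+2\gamma p$.

Substituting both contributions and (6) into (5) gives $\delta\le(\frac12+24\gamma)\delta+O(\gamma\Lambda^2p)$. Since $\gamma$ is small, the lemma follows. ∎

### A.3 Proof of Lemma 3

**Constructing the profile.** Let $m^0$ maximize $F$ on $[-1,1]^p$. We may take $m^0\ge0$, and it is an interior point. Thus $\theta m^0=A^0m^0$, where $a^0_u=a(m^0_u)$.

On each connected component of $\theta$, the vector $m^0$ is either positive or zero. If it is positive, Perron–Frobenius gives $\theta\preceq A^0$ on that component. If it is zero, the second-order condition for a maximum gives the same conclusion. Also $a^0_u=O(p)$, because $a_u^0m_u^0\le\gamma p$, and $a^0_u\ge2$ forces $m^0_u\ge1/2$.

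Round each $a_u^0$ up to $a_u\in1+\gamma\mathbb Z$, and define $m_u$ by $a(m_u)=a_u$. The series for $a$ gives $da/d(m^2)\ge a/3$, so $a_u^0(m_u-m^0_u)^2\le3\gamma$. Since $m\ge m^0$,
$$m^\top(A-\theta)m=m^\top(A-A^0)m+(m-m^0)^\top(A^0-\theta)(m-m^0)\le\gamma p+3\gamma p.$$
So $m$ is a profile, and it takes one of $e^{O(p\log p)}$ values.

**Constructing the cells.** Write $K_\theta=A-\theta$. Perron vectors on the components give a positive vector $\psi$ with $\theta\psi\le A\psi$ entrywise. Then
$$z^\top K_\theta z=\sum_{u<v}\theta_{uv}\psi_u\psi_v\Big(\frac{z_u}{\psi_u}-\frac{z_v}{\psi_v}\Big)^2+\sum_u\Big(a_u-\frac{(\theta\psi)_u}{\psi_u}\Big)z_u^2 .$$
Thus $K_\theta$ is a sum of positive semidefinite rank-one matrices, each supported on at most two coordinates.

By [4], any sum of positive semidefinite rank-one $p\times p$ matrices is approximated within factors $1\pm\zeta$, in the semidefinite order, by a nonnegative combination of $O(p/\zeta^2)$ of its terms. Round the nonzero entries of this approximation to multiples of $\gamma^2/p$. We obtain a matrix $\tilde K$, one of $\exp(O(\zeta^{-2}p\log p))$ possibilities, such that
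$$|z^\top(\tilde K-K_\theta)z|\le\zeta\,z^\top K_\theta z+\gamma^2\|z\|^2\quad\text{for all }z.\tag{8}$$
The cell of $(m,\tilde K)$ consists of all $\theta\in\Theta_\gamma$ that have profile $m$ and satisfy (8). These conditions are closed and convex in $\theta$.

**The divergence.** Let $\theta,\theta'$ lie in one cell. Put $\Delta=\theta-\theta'$ and $\theta^t=\theta'+t\Delta$ for $t\in[0,1]$. Applying (8) to $\theta$, $\theta'$ and $\theta^t$ gives
$$|z^\top\Delta z|\le6\zeta\,z^\top K_{\theta^t}z+6\gamma^2\|z\|^2.$$
Take expectations under $f_{\theta^t}$. Lemma 2 gives $|\mathbb E\,y^\top\Delta y|=O(\zeta\gamma\Lambda^2p+\gamma^2p)$. By (2) and Lemma 2,
$$\sum_{u\ne v}|\Gamma_{uv}-\theta^t_{uv}w_uw_v|\le O(\gamma)\,\mathbb E\|s\|_A^2+\mathbb E\big[\|s-w\|_A(\|s\|_A+\|w\|_A)\big]=O(\sqrt\gamma\Lambda p).$$
Let $\Phi(t)=\log Z_{\theta^t}$. Since $|\Delta_{uv}|\le\gamma$,
$$\Phi'(t)=\tfrac12\mathbb E\,x^\top\Delta x=\sum_{u<v}\Delta_{uv}\theta^t_{uv}w_uw_v+O\big((\zeta\Lambda^2+\sqrt\gamma\Lambda)\gamma p\big).$$
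The claim follows from $D(f_\theta\|f_{\theta'})=\int_0^1(\Phi'(1)-\Phi'(t))\,dt$. ∎

### A.4 Proof of Lemma 4

Write $a=\alpha(w)$, where $w=1-m^2$ and $m=\tanh t$. The partial fraction expansion of $\coth$ gives
$$-\frac{d\log\alpha}{d\log w}=\frac12\Big(\frac{\coth t}t-\frac1{\sinh^2t}\Big)=\sum_{k\ge1}\frac{2\pi^2k^2}{(t^2+\pi^2k^2)^2}.$$
This quantity decreases in $t$ and lies in $(0,1/3]$. Hence $\log\alpha$ is concave in $\log w$, the function $\alpha$ is decreasing, and $w^2\alpha(w)$ is increasing.

It follows that $\chi(\nu)=\nu$ for $\nu\le1$, and $\chi(\nu)=\alpha(\nu^{-1/2})$ for $\nu\ge1$. The stated properties of $\chi$ now follow from $\alpha(w)\le1/w$, and from $a(m_\beta)=\beta$ for $\beta\ge1$.

By concavity, $\sqrt{a_ua_v}\le\alpha(\sqrt{w_uw_v})$. Therefore
$$\min\{1,\nu w_uw_v\}\le\chi(\nu)/\sqrt{a_ua_v}.$$
Finally, testing $\theta_G\preceq A$ on the vector $(a_u^{-1/2})_u$ gives $2\lambda\sum_{uv\in E}(a_ua_v)^{-1/2}\le p$. ∎

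### A.5 Proof of Lemma 5

**Part 1.** While some part contains a set $Y$ violating the inequality, split $Y$ off and charge $k/\sqrt{|Y|}$ to each of its vertices. The successive sets in which a given vertex is charged at least halve in size. So its total charge is at most $k\sum_{j\ge0}2^{-j/2}\le4k$.

**Part 2.** Start with singleton clusters. In each round, every cluster $C$ with $|C|<|H|/2$ independently picks a uniform edge of $\partial C$, and all picked edges are contracted. At the start of round $j=0,1,\dots$, every picking cluster has at least $2^j$ vertices, and hence at least $b_j=k2^{j/2}$ boundary edges.

Fix a contour $Y\ni u$ with $|\partial Y|=q$. Suppose that no edge of $\partial Y$ has been picked and that $Y$ is not yet a cluster. Each picking cluster is then a proper subset of one side of $Y$. Both sides are connected, so it has a boundary edge outside $\partial Y$.

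If the cluster has $b$ boundary edges, of which $i\le b-1$ lie in $\partial Y$, it avoids $\partial Y$ with probability $1-i/b\ge b^{-i/(b-1)}$. The numbers $i$ sum to at most $2q$ in each round. So $Y$ becomes a cluster with probability at least
$$\exp\Big(-2q\sum_{j\ge0}\frac{\log b_j}{b_j-1}\Big)\ge e^{-20q\log k/k}.$$
When it does, it does so by the start of round $\lfloor\log_2|Y|\rfloor$, and $|Y|\le(q/k)^2$. By that time $u$ has belonged to at most $2q/k$ clusters. The number of contours is therefore at most $(2q/k)e^{20q\log k/k}\le e^{22q\log k/k}$. ∎

### A.6 Proof of Lemma 6

Put $t=2(1-18\epsilon)d$ and $k=\epsilon t$. Split $G$ into $k$-pieces, and let $d_u$ be the degree of $u$ within its piece.

**Constructing $Q$.** Call an edge $uv$ inside a piece *hidden* if $d_u+d_v\ge t+2\epsilon^{-2}$. Let $B$ consist of all other edges of $G$. The sum of $1/d_u+1/d_v$ over edges inside pieces is at most $p$, and $1/d_u+1/d_v\ge4/(d_u+d_v)$. Hence, for large $p$,
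$$|B|\le4kp+\tfrac14p(t+2\epsilon^{-2})\le(1-\epsilon)pd/2.$$

Let $r_u$ be the number of hidden edges at $u$. For an edge set $R$, let ${\rm cut}_R(x)$ count its edges whose ends disagree. Then $f_G\propto e^{-U}$ with $U=2\lambda\,{\rm cut}_E$. Define $Q\propto e^{-\tilde U}$, where
$$\tilde U(x)=2\lambda\,{\rm cut}_B(x)+2\lambda\sum_{\text{pieces }H}\ \min_{z=\pm1}\ \sum_{u\in H}r_u\mathbf 1\{x_u\ne z\}.$$
For either sign $z$, the inner sum equals the number of disagreeing hidden edges of $H$, plus twice the number whose ends both differ from $z$. So $\tilde U\ge U$. The normalizing constant of $Q$ is thus the smaller one, which gives $D(f_G\|Q)\le\mathbb E[\tilde U-U]$.

**Bounding the divergence.** The disagreeing edges of a piece form a cut, and hence a disjoint union of minimal cuts. These are boundaries of contours $Y_1,\dots,Y_j$. On the piece, $x=z\prod_i(-1)^{\mathbf 1_{Y_i}}$ for some sign $z$. So $\tilde U-U$ is at most $4\lambda$ times the number of hidden edges with both ends covered by such contours.

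For such an edge $uv$, either one contour contains both ends, or two contours with disjoint boundaries contain $u$ and $v$ respectively. Let $R$ be the union of these one or two boundaries, and let $q=|R|$. Each contour involved has at most $(q/k)^2$ vertices. Since $G$ is simple,
$$d_u+d_v\le q+2(q/k)^2 .$$
As $uv$ is hidden, this forces $q\ge t$. It also gives $d_u\le2q^2$. By Lemma 5, for each $q$ there are at most $p\cdot2q^2\cdot q\,e^{22q\log k/k}$ choices of $(u,v,R)$.

For any $R\subseteq E$, expanding the products and applying Griffiths' inequality gives
$$\frac{\Pr(\text{all edges of }R\text{ disagree})}{\Pr(\text{all edges of }R\text{ agree})}=e^{-2\lambda|R|}\,\frac{\mathbb E_{G-R}\prod_{uv\in R}(1-x_ux_v)}{\mathbb E_{G-R}\prod_{uv\in R}(1+x_ux_v)}\le e^{-2\lambda|R|}.$$
Consequently,
$$D(f_G\|Q)\le8\lambda p\sum_{q\ge t}q^3e^{22q\log k/k}e^{-2\lambda q}.$$
Since $\lambda d/\log d\to\infty$, for large $p$ we have $8\lambda q^5e^{22q\log k/k}\le e^{2\epsilon\lambda q}$ for all $q\ge t$. The right side is then at most $pe^{-2(1-\epsilon)\lambda t}\le pe^{-4(1-19\epsilon)\lambda d}$. ∎

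## Appendix B: Proofs for Sections 5 and 6

### B.1 Proof of Lemma 7 and the Corollaries

**Part 1.** This argument needs only $1\ll d\ll p$. In $G(p,d/p)$, each vertex has degree at most $d$ with probability at least $1/2$. By Harris' inequality for decreasing events, the degree and girth conditions all hold with probability at least
$$2^{-p}\prod_{j=3}^{g-1}\big(1-(d/p)^j\big)^{p^j/(2j)}\ge e^{-2p}.$$
The product is empty if there is no girth condition.

For fixed $\epsilon$, the probability of having fewer than $(1-\epsilon)pd/2$ edges is $e^{-\Omega(pd)}\le\frac12e^{-2p}$. Every other graph has probability at most $e^{-(1-\epsilon)L}$. So the class has at least $\frac12e^{(1-\epsilon)L-2p}$ members.

**Part 2.** The variable $-\log\mu(G)$ has mean $\sum_eh_2(\pi_e)$ and variance $O(p^2)=o(L^2)$. Chebyshev's inequality gives the claim.

Corollary 1 follows from Part 1 and Theorem 2. Corollary 2 follows from Part 2 and $h_2(\pi)\ge\pi\log(1/\pi)$. ∎

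### B.2 Proof of Theorem 1(a)

We assume only that $\lambda\le\gamma:=(\log d)^2/d$ and $n=O(d^2\ell)$. Put $\nu=n\lambda^2/(2\ell)$, and apply Lemma 3 with $\zeta=d^{-1/3}$. There are $e^{o(L)}$ cells. The error term in the divergence is $o(p/d)$, which contributes $o(L)$ over $n$ samples.

Describe $G$ by a cell containing $\theta_G$, together with the set $B$ of its edges that lie in $\mathcal P=\{uv:\nu w_uw_v\ge1\}$. This description has length $|B|\ell+o(L)$.

The members of the cell that equal $\lambda\mathbf 1_B$ on $\mathcal P$ form a compact convex set. Let $\theta'$ minimize $N(\theta)=\sum_{uv\notin\mathcal P}w_uw_v\theta_{uv}^2$ on this set, and put $Q_T=f_{\theta'}$. This distribution depends only on the description. The projection inequality for convex sets gives $N(\theta_G-\theta')\le N(\theta_G)$. By Lemmas 3 and 4,
$${\rm cost}(G)\le\ell\sum_{uv\in E}\min\{1,\nu w_uw_v\}+o(L)\le\Big(\frac{\chi(\nu)}{\lambda d}+o(1)\Big)L.\tag{9}$$

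If $\lambda d\to\beta$ and $n\le(1-\epsilon)n_*$, then $\limsup\nu<\beta^2\sigma(\beta)$. So $\limsup\chi(\nu)<\beta$, and Lemma 1(i) applies. ∎

### B.3 Proof of Theorem 1(b)

After discarding surplus samples, we may assume that $n\lambda^2/(2\ell)\to\nu=(1+\epsilon)\beta^2\sigma(\beta)$. Then $\chi(\nu)>\beta$. Let $b=a(m)$, where $m$ attains the maximum defining $\chi(\nu)$.

For $\tau>0$, let $m_+$ be the positive root of $m_+=\tanh(\tau+bm_+)$, and put $w_+=1-m_+^2$. As $\tau\to0$ we have $m_+\to m$. So we can fix $\tau\in(0,1)$ with
$$b\rho>\beta,\qquad\text{where }\rho=\min\{1,(1-\tau)^2\nu w_+^2\}.$$
All estimates below are uniform over the graphs considered.

**Constructing the family.** Reserve a set of $k=\lceil\tau/\lambda\rceil$ hub vertices, each joined to all the other $p'=p-k$ vertices. On these $p'$ vertices, place any graph of maximum degree at most $d'=\lfloor b/\lambda\rfloor$. By B.1 there are at least $e^{(1-o(1))L'}$ choices, where $L'=pd'\ell/2\sim(b/\beta)L$.

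The hub spins all agree with probability $1-o(1)$. By Griffiths' inequality it suffices to check this when there are no other edges. In that case a hub configuration with $j\le k/2$ minority spins has relative weight
$$\Big(\frac{\cosh\lambda(k-2j)}{\cosh\lambda k}\Big)^{p'}\le e^{-\Omega(jp/d)},$$
by convexity of $\log\cosh$. There are at most $2k^j$ such configurations, and $p/d\ge\log^2p$.

Keep the samples in which the hub spins agree, and multiply each by the hub sign. With high probability this leaves $(1-o(1))n$ independent samples from the model on $p'$ vertices in the uniform field $\lambda k=\tau+o(1)$.

**Moments.** In this model, write $m_u=\mathbb Ex_u$, $w_u=1-m_u^2$ and $C_{uv}=\operatorname{Cov}(x_u,x_v)\ge0$. By GHS, $\sum_vC_{uv}\le1/\tau$. Each local field therefore has variance at most $\lambda^2d'/\tau=o(1)$. It follows that
$$\max_um_u\le\tanh(\tau+b\max_um_u)+o(1),$$
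and hence $w_u\ge w_+-o(1)$ for every $u$.

For an edge $uv$, the covariance is nonnegative when that edge is deleted. So the joint law $P$ of $(x_u,x_v)$ satisfies $P_{++}P_{--}\ge e^{4\lambda}P_{+-}P_{-+}$. Therefore
$$C_{uv}=4(P_{++}P_{--}-P_{+-}P_{-+})\ge16\lambda P_{+-}P_{-+}\ge\lambda(w_uw_v-2C_{uv}).$$
Thus every edge has correlation coefficient at least $(1-o(1))\lambda w_+$.

By the pigeonhole principle, pass to a subfamily $\mathcal D$ on which each $m_u$ is within $1/p$ of a fixed number $\tilde m_u$. We still have $|\mathcal D|\ge e^{(1-o(1))L'}$.

**List decoding.** Flag a pair $uv$ if the empirical mean of the bounded variable
$$X_{uv}=\frac{(x_u-\tilde m_u)(x_v-\tilde m_v)}{\sqrt{(1-\tilde m_u^2)(1-\tilde m_v^2)}}$$
is at least $(1-\tau)\lambda w_+$. Since $n\lambda^2\to\infty$, Chebyshev's inequality shows that each edge is flagged with probability $1-o(1)$.

At most $p\ell/(\tau\lambda)=p^2e^{-(1-o(1))\ell}$ pairs have $C_{uv}>\lambda/\ell$. Every other pair has $\mathbb EX_{uv}=o(\lambda)$ and $\mathbb EX_{uv}^2=1+o(1)$. By Bernstein's inequality, such a pair is flagged with probability at most $e^{-(\rho-o(1))\ell}$.

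By Markov's inequality, with probability $1-o(1)$ at most $p^2e^{-(\rho-o(1))\ell}$ pairs are flagged and only $o(pd')$ edges are missed. List all members of $\mathcal D$ consistent with these two bounds. Each has at most $pd'/2$ edges outside the hub. The estimate $\sum_{i\le j}\binom Ni\le(eN/j)^j$ then bounds the size of the list by $e^{(1-\rho+o(1))L'}$. So the list contains the true graph with probability $1-o(1)$, and it occupies a fraction at most $e^{-(\rho-o(1))L'}$ of $\mathcal D$.

**Choosing the class.** Draw $2\lceil e^L\rceil$ independent uniform members of $\mathcal D$, and decode to the unique draw on the list. Since $\rho L'/L\to b\rho/\beta>1$, the expected average error tends to zero. Fix a draw with average error $o(1)$ and keep the better half. These graphs are distinct, and their maximal error is $o(1)$. ∎

### B.4 Proof of Theorem 2

**(a)** We may assume $\epsilon<1$. Apply Lemma 6 with $\epsilon'=\epsilon/76$. The descriptions have length at most
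$$(1-\epsilon')L+pd/2+2p\log p=(1-\epsilon'+o(1))L.$$
Also $nD(f_G\|Q)\le p\log p=o(L)$. So Lemma 1(ii) applies.

**(b)** For each vertex $u$, choose the neighbourhood of size at most $d$ that maximizes the conditional likelihood of $x_u$. Let $h$ and $h'$ be the fields at $u$ under the true neighbourhood and under a wrong one.

Flipping a spin in the symmetric difference of the two neighbourhoods changes $h-h'$ by $2\lambda$. Each value of that spin has conditional probability at least $\frac12e^{-2\lambda d}$. So $|h-h'|\ge\lambda$ with at least this probability. On that event, the Bhattacharyya coefficient $c$ of the two conditional laws satisfies
$$1-c\ge\frac{1-c^2}2=\frac{\sinh^2((h-h')/2)}{2\cosh h\cosh h'}\ge\frac{\lambda^2}8e^{-2\lambda d}.$$
Apply Markov's inequality to the square root of the likelihood ratio, and take a union bound over vertices and candidates. This gives
$$p_{\max}\le p^{d+2}\exp(-n\lambda^2e^{-4\lambda d}/16).$$
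The right side tends to zero, because $d/\lambda^2\le d^3=e^{o(\lambda d)}$. ∎

### B.5 Proof of Theorem 3

By passing to subsequences, it suffices to treat two cases.

If $\lambda d\le\log^2d$, then (9) holds, and
$$\frac{\chi(\nu)}{\lambda d}\le\frac{\sqrt\nu}{\lambda d}=\sqrt{\frac n{2d^2\ell}}\le\sqrt{1-\epsilon/2}.$$
So Lemma 1(i) applies.

If $\lambda d>\log^2d$, then $n\le e^{3\lambda d}\log p$, and Theorem 2(a) applies.

For the formula, choose $d\le p/2$ with $n\sim2d^2\log(p/d)$. The assumptions on $n$ give $d\to\infty$, $d=o(p/\log^2p)$ and $\log(p^2/n)\sim2\ell$. Apply the bound just proved with $(1+\epsilon)d$ in place of $d$. Apply Theorem 1(b), at $\beta=1$, with $(1-\epsilon)d$ in place of $d$. Letting $\epsilon\to0$ gives
$$\log M(p,n)\sim\frac{pd\,\ell}2\sim\frac p4\sqrt{n\log\frac{p^2}n}.\qquad∎$$
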